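# LEARNING DIFFUSION TARGETS UNDER LIMITED OUTPUT RANK: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For low-rank Gaussian data, gradient descent on a rank-constrained affine model learns the optimal clean predictor exactly, while noise and velocity prediction can stop at an error proportional to the ambient dimension. This is the main theorem of *Prediction Targets in Diffusion Models: Geometry, Capacity, and Shortcuts*. Its proof imports a convergence theorem for linear networks, which depends on Łojasiewicz's theorem, the center-stable manifold theorem, and an analysis of critical points on fixed-rank manifolds. We prove the full statement, with the same stepsize bound, using only linear algebra, calculus, and basic facts about null sets. The key observation is that a small gradient forces every singular value of the residual to lie near a fixed finite set. This gives convergence of the factors by one argument for all targets and ranks. It also shows that the optimization error is almost surely $O(k^{-2})$.

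## 1 INTRODUCTION

A diffusion model can be trained to predict the clean signal, the noise, or the velocity. Anonymous (2026) compare these targets when the model has limited output rank. Their Theorem 2 makes two claims for Gaussian data. The first bounds the best attainable error of each target. The second says that gradient descent, with an explicit constant stepsize, almost surely converges to factors attaining that error.

The second claim carries the difficulty. The loss is nonconvex, its sublevel sets are unbounded, and its minimizers are not isolated. Genericity assumptions do not help, because the clean target is rank deficient and the noise target has a highly repeated singular value. Anonymous (2026) obtain the claim by citing Nguegnang et al. (2024). How much of the theory behind that citation does the theorem need?

We show that four short arguments suffice. The iterates stay in a compact set, they converge, they almost surely avoid strict saddles, and every other critical point is a global minimizer. This outline is standard. The simplification lies in the proofs of the steps, all of which are given in full.

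**Related Work.** The closest proof is that of Nguegnang et al. (2024), who extend the gradient-flow analysis of Bah et al. (2022) and treat arbitrary depth. They bound the iterates through the near-conservation of the imbalance between layers (Arora et al., 2018; Du et al., 2018). Convergence then comes from Łojasiewicz's theorem for analytic functions (Łojasiewicz, 1963; Absil et al., 2005). Saddle avoidance comes from the center-stable manifold theorem (Lee et al., 2019; see also Panageas & Piliouras, 2017). We know of no earlier proof of the full statement that avoids these two theorems.

Explicit gradient inequalities for matrix factorization are recent. Josz & Ouyang (2026) compute the exponents $1/2$ and $3/4$ at global minimizers, using the rank theorem and Lie group actions. Elhishi et al. (2026) give a direct proof at any depth, valid when the loss is near zero. The exponent $3/4$ and the associated $O(k^{-2})$ rate are therefore known in those settings. Our argument covers all critical values at once, including saddle values and the positive minima of noise and velocity prediction.

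The landscape result we need is also known. Following Baldi & Hornik (1989) and Kawaguchi (2016), Zhu et al. (2018) prove it for arbitrary targets. They combine an auxiliary regularized loss with a separate result of Nouiehed & Razaviyayn (2018) on degenerate critical points. Our proof needs neither the regularizer nor the case distinction.

We borrow four classical devices. The spectral estimate in Appendix A.3 is the one behind the Temple–Kato inequality (Temple, 1928; Kato, 1949). The passage from a gradient inequality to finite length and rates follows Absil et al. (2005) and Attouch & Bolte (2009). The invariant cone in Appendix A.4 is standard in hyperbolic dynamics (Katok & Hasselblatt, 1995), and Jin et al. (2017) similarly compare two trajectories near a saddle. The covering argument there follows Panageas & Piliouras (2017).

**Contributions.**

- **Convergence without analytic geometry.** We derive a gradient inequality at every critical value from a single quadratic form.
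- **Optimality without classifying critical points.** One family of rank-one perturbations gives a matrix inequality that certifies global optimality.
- **A self-contained proof at full strength.** Together with an invariant set and a cone estimate, these give the theorem with its original hypotheses and stepsize. No invariant manifold is constructed.

## 2 Setup and Regression Form

**Assumption 1** (Gaussian data)**.** *The data satisfy $x_0\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^D$, with $\operatorname{rank}\Sigma=r$. At a fixed time $t$, the input is $x_t=a_tx_0+b_t\varepsilon$, where $\varepsilon\sim\mathcal N(0,I_D)$ is independent of $x_0$, $a_t,b_t>0$, and the derivatives $a_t',b_t'$ are finite.*

Write $\mathcal M=\operatorname{span}(\operatorname{range}\Sigma\cup\{\mu\})$ and $d_{\rm int}=\dim\mathcal M$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. A pair of matrices is treated as the vector of its entries.

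**Targets.** Each target has the form $y=\alpha x_0+\beta\varepsilon$. For $\tau=x,\varepsilon,v$, the coefficients $(\alpha_\tau,\beta_\tau)$ are $(1,0)$, $(0,1)$, and $(a_t',b_t')$, respectively. Gaussian conditioning gives the optimal predictor

$$f^\star(x)=\mathbb E[y\mid x_t=x]=\alpha\mu+(\alpha a_t\Sigma+\beta b_tI)\Sigma_t^{-1}(x-a_t\mu),\qquad \Sigma_t=a_t^2\Sigma+b_t^2I.\tag{1}$$

Thus $f^\star=W\psi$ for a matrix $W$, where $\psi(x)=(x^\top,1)^\top$. For the clean target we write $x^\star$ for $f^\star$.

**Risk.** The parameters are $z=(A,\Theta)\in\mathbb R^{D\times m}\times\mathbb R^{m\times(D+1)}$. Since $x_t$ has a density, $G=\mathbb E[\psi(x_t)\psi(x_t)^\top]$ is positive definite. Set $X=G^{1/2}$, which is invertible, and $Y=WX$. The excess risk is

$$\mathcal R(z)=\mathbb E\|A\Theta\psi(x_t)-f^\star(x_t)\|^2=\|E\|_F^2,\qquad E=Y-AB,\quad B=\Theta X.$$

Expanding the square gives

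$$\nabla_A\mathcal R=-2EB^\top,\qquad \nabla_\Theta\mathcal R=-2A^\top EX^\top,\tag{2}$$

$$\nabla^2\mathcal R(z)[(U,V),(U,V)]=2\|UB+AVX\|_F^2-4\langle E,UVX\rangle.\tag{3}$$

**Training.** Gradient descent is $z_{k+1}=T(z_k)$, with $T(z)=z-\eta\nabla\mathcal R(z)$. Let $\mathcal B$ be a bounded set of initial values, let $S\ge\sup_{\mathcal B}\mathcal R$ be finite, and define the imbalance $\Delta(z)=A^\top A-\Theta\Theta^\top$. The stepsize bound of Anonymous (2026, equations (20)–(21)) is given by

$$\delta=2\sup_{\mathcal B}\|\Delta\|+1,\qquad M=\frac{\sqrt S+\|Y\|}{\sigma_{\min}(X)},\qquad K=M+9\delta,$$

$$\eta_{\mathcal B}=\frac{\delta}{4S+\delta\big(4\mathrm eK\|X\|^2+2\sqrt{\mathrm e}\,\|YX^\top\|\big)}.$$

Because $4\mathrm e>9$, every $0<\eta\le\eta_{\mathcal B}$ satisfies

$$4\eta S\le\delta,\qquad \eta L<1,\qquad\text{where } L=9K\|X\|^2+2\|YX^\top\|.\tag{4}$$

These are the only properties of the stepsize that we use.

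## 3 Approximation and Learning

### 3.1 The Main Theorem

**Theorem 1** (Anonymous, 2026, Theorem 2)**.** *Under Assumption 1, let $1\le d_{\rm int}\le m\le D$. For each $\tau\in\{x,\varepsilon,v\}$, draw $z_0$ from an absolutely continuous law with bounded support $\mathcal B$, and run gradient descent with $0<\eta\le\eta_{\mathcal B}$. The law and stepsize may depend on $\tau$. Write*

$$\mathcal R_\tau(z_k)=\mathcal A_\tau+\mathcal E_\tau^{(k)},\qquad \mathcal A_\tau=\inf\mathcal R_\tau,\qquad\mathcal E_\tau^{(k)}\ge0.$$

*(i) Almost surely, $z_k$ converges to a global minimizer $(A_\tau^{(\infty)},\Theta_\tau^{(\infty)})$, and $\mathcal E_\tau^{(k)}\to0$.*

*(ii) With $(u)_+=\max\{u,0\}$, the approximation errors satisfy $\mathcal A_x=0$ and*

$$(D-r-m)_+\le\mathcal A_\varepsilon\le D-m,\qquad (b_t')^2(D-r-m)_+\le\mathcal A_v\le(b_t')^2(D-m).$$

*(iii) Almost surely, $A_x^{(\infty)}\Theta_x^{(\infty)}\psi=x^\star$ and $\mathcal M\subseteq\operatorname{range}A_x^{(\infty)}$.*

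In particular, all three errors vanish when $m=D$. When $D>r+m$, a positive error remains for noise prediction, and also for velocity prediction if $b_t'\ne0$. The theorem follows from the five propositions below. All proofs are in Appendix A.

### 3.2 Approximation Errors

The three targets can be handled together, since the bounds depend only on the noise coefficient $\beta$.

**Proposition 1** (Approximation floor)**.** *Under Assumption 1, let $d_{\rm int}\le m\le D$. For every target $y=\alpha x_0+\beta\varepsilon$,*

$$\beta^2(D-r-m)_+\le\inf\mathcal R\le\beta^2(D-m).$$

### 3.3 Gradient Descent

The remaining statements hold for any $Y$ and any invertible $X$, with $\eta>0$ satisfying (4). The first rests on the fact that each step decreases the loss enough to offset any growth of the imbalance.

**Proposition 2** (Invariant set)**.** *The set*

$$\mathcal K=\{z:\ \mathcal R(z)\le S,\ \ \|\Delta(z)\|+2\eta\mathcal R(z)\le\delta\}$$

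*is compact, contains $\mathcal B$, and satisfies $T(\mathcal K)\subseteq\mathcal K$. On its convex hull, $\|\nabla^2\mathcal R\|\le L$. For $z\in\mathcal K$,*

$$\mathcal R(Tz)\le\mathcal R(z)-\tfrac\eta2\|\nabla\mathcal R(z)\|^2.\tag{5}$$

Descent makes the steps square summable, which still allows the iterates to drift along a set of critical points. The next result excludes this drift and replaces Łojasiewicz's theorem.

**Proposition 3** (Gradient inequality and convergence)**.** *There are a finite set $\mathcal V\subset\mathbb R$ and a constant $c_0>0$ such that*

$$\operatorname{dist}(\mathcal R(z),\mathcal V)\le c_0\|\nabla\mathcal R(z)\|^{4/3}\qquad\text{for all }z\in\mathcal K.\tag{6}$$

*Consequently, every trajectory starting in $\mathcal K$ converges to a critical point.*

It remains to identify the limit. A *strict saddle* is a critical point at which the Hessian has a negative eigenvalue.

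**Proposition 4** (Saddle avoidance)**.** *The points of $\mathcal K$ whose trajectories converge to a strict saddle form a Lebesgue null set.*

**Proposition 5** (Global optimality)**.** *Every critical point of $\mathcal R$ with positive semidefinite Hessian is a global minimizer.*

## 4 Rates and Shortcuts

The same propositions give two further conclusions, proved in Appendix B. The first adds a rate to Theorem 1(i).

**Corollary 1** (Optimization rate)**.** *In Theorem 1, almost surely $\mathcal E_\tau^{(k)}=O(k^{-2})$ for each target. The implied constant may depend on the trajectory.*

The second recovers Theorem 5 of Anonymous (2026) and supplies a lower bound.

**Corollary 2** (Scalar shortcut)**.** *Under the hypotheses of Proposition 1, for every $c\in\mathbb R$,*

$$(\beta-cb_t)^2(D-r-m)_+\le\inf_{A,\Theta}\mathbb E\|A\Theta\psi(x_t)+cx_t-f^\star(x_t)\|^2\le(\beta-cb_t)^2(D-m).$$

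Thus $c=\beta/b_t$ removes the floor, and it is the only coefficient that does so when $D>r+m$.

## 5 Conclusion and Limitations

**Conclusion.** The approximation and learning theorem for Gaussian diffusion targets has a short elementary proof. Both convergence and global optimality follow by testing the derivatives of the loss on singular vectors of the residual. Neither argument needs special treatment of rank deficiency or repeated singular values.

**Limitations.** The proof uses two factors, the squared loss, and a constant stepsize. It does not recover the results of Nguegnang et al. (2024) for deeper networks or varying stepsizes. Corollary 1 is asymptotic and does not bound the time spent near saddles. Faster rates hold in many cases (Josz & Ouyang, 2026).

## A Proof of the Main Theorem

### A.1 Approximation Floor

*Proof of Proposition 1.* For $u\in\ker\Sigma$, we have $u^\top(x_t-a_t\mu)=b_tu^\top\varepsilon$ almost surely. Hence (1) gives

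$$u^\top f^\star(x_t)=\alpha u^\top\mu+\beta u^\top\varepsilon.\tag{7}$$

For any $A$, the space $\ker\Sigma\cap\ker A^\top$ has dimension at least $(D-r-m)_+$, and the model output is orthogonal to it. By (7), each vector in an orthonormal basis of this space contributes at least $\beta^2$ to the risk. This proves the lower bound.

For the upper bound, choose $A$ with $m$ orthonormal columns whose span contains $\mathcal M$, and set $\Theta=A^\top W$. The error is $(I-AA^\top)f^\star(x_t)$, which equals $\beta(I-AA^\top)\varepsilon$ by (7). Its mean square is $\beta^2(D-m)$. □

### A.2 Invariant Set

*Proof of Proposition 2.* The inclusion $\mathcal B\subseteq\mathcal K$ holds because $\|\Delta\|\le\delta/2$ on $\mathcal B$ and $2\eta S\le\delta/2$.

**Step 1: Bound the factors.** On $\mathcal K$, we have $\|A\Theta\|=\|(Y-E)X^{-1}\|\le M$. The identity

$$(AA^\top)^2=(A\Theta)(A\Theta)^\top+A\Delta A^\top$$

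gives $\|A\|^4\le M^2+\delta\|A\|^2$, so $\|A\|^2\le M+\delta\le K$. Symmetrically, $\|\Theta\|^2\le K$. The closed set $\mathcal K$ is therefore compact.

**Step 2: Prove descent.** Consider the convex set $\Omega=\{z:\|A\|^2,\|\Theta\|^2\le3K/2\}$, which contains $\mathcal K$. For $z\in\Omega$ and $\|U\|_F^2+\|V\|_F^2=1$, the absolute value of (3) is at most

$$3K\|X\|^2(\|U\|_F+\|V\|_F)^2+4\|EX^\top\|\|U\|_F\|V\|_F\le6K\|X\|^2+2\|EX^\top\|\le L.$$

Thus $\|\nabla^2\mathcal R\|\le L$ on $\Omega$.

For $z\in\mathcal K$, we have $\|E\|\le\sqrt S\le K\|X\|$. By (2) and (4), one step moves each factor by at most $2\eta K\|X\|^2\sqrt K\le\frac29\sqrt K$ in spectral norm. Since $(11/9)^2<3/2$, it follows that $Tz\in\Omega$. Taylor's theorem on the segment from $z$ to $Tz$, with $\eta L<1$, gives (5).

**Step 3: Prove invariance.** By (2), $A^\top\nabla_A\mathcal R=(\nabla_\Theta\mathcal R)\Theta^\top$. The terms linear in $\eta$ therefore cancel from the change in imbalance, leaving

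$$\Delta(Tz)-\Delta(z)=\eta^2\big[(\nabla_A\mathcal R)^\top\nabla_A\mathcal R-\nabla_\Theta\mathcal R(\nabla_\Theta\mathcal R)^\top\big].$$

So $\|\Delta\|$ increases by at most $\eta^2\|\nabla\mathcal R(z)\|^2$. By (5), $2\eta\mathcal R$ decreases by at least that amount. Both inequalities defining $\mathcal K$ are preserved. □

### A.3 Gradient Inequality and Convergence

*Proof of Proposition 3.* Let $z\in\mathcal K$ and $g=\|\nabla\mathcal R(z)\|$. We write $\lesssim$ for inequality up to a constant independent of $z$. Define

$$H=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$

Let $\Lambda$ be the finite set consisting of $0$, the positive eigenvalues of $H$, and one number exceeding $\sqrt S$.

**Step 1: Locate the singular values of the residual.** Let $s>0$ be a singular value of $E$, with unit vectors $u,w$ satisfying $Ew=su$ and $E^\top u=sw$. By (2) and the invertibility of $X$,

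$$\|A^\top u\|=\frac{\|A^\top Ew\|}{s}\lesssim\frac gs,\qquad \|Bw\|=\frac{\|BE^\top u\|}{s}\lesssim\frac gs.$$

Put $h=(u,w)$, so that $\|h\|^2=2$, and $\xi=(H-sI)h=(ABw,\,B^\top A^\top u)$. Since $A$ and $B$ are bounded on $\mathcal K$,

$$\|\xi\|^2\lesssim g^2/s^2,\qquad|\langle h,\xi\rangle|=2|\langle A^\top u,Bw\rangle|\lesssim g^2/s^2.$$

As $s\le\sqrt S$, there are consecutive elements $\lambda\le s<\lambda'$ of $\Lambda$. The symmetric matrix $H$ has no eigenvalue in $(\lambda,\lambda')$, so $(H-\lambda I)(H-\lambda'I)\succeq0$. Evaluating this form at $h$ gives

$$2(s-\lambda)(\lambda'-s)\le\|\xi\|^2+(2s-\lambda-\lambda')\langle h,\xi\rangle\lesssim g^2/s^2.$$

With $d=\operatorname{dist}(s,\Lambda)$, the left side is at least $d(\lambda'-\lambda)$. The gaps of $\Lambda$ are bounded below, so $ds^2\lesssim g^2$.

**Step 2: Sum over the singular values.** Since $0\in\Lambda$, we have $d\le s$. A point $\sigma\in\Lambda$ nearest to $s$ therefore satisfies

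$$|s^2-\sigma^2|\le3ds\le3(ds^2)^{2/3}\lesssim g^{4/3}.$$

For $s=0$ the same bound holds with $\sigma=0$. The risk is the sum of the $D$ squared singular values of $E$. Hence (6) holds with $\mathcal V=\{\sigma_1^2+\dots+\sigma_D^2:\sigma_i\in\Lambda\}$.

**Step 3: Sum the steps.** Let $z_0\in\mathcal K$ and $g_k=\|\nabla\mathcal R(z_k)\|$. By (5), $\mathcal R(z_k)$ decreases to a limit $\mathcal R_\infty$, and $g_k\to0$. By (6), $\mathcal R_\infty\in\mathcal V$. For large $k$, it is the point of $\mathcal V$ nearest to $\mathcal R(z_k)$, so

$$\rho_k:=\mathcal R(z_k)-\mathcal R_\infty\le c_0g_k^{4/3}.\tag{8}$$

If some $\rho_k$ is zero, then (5) gives $g_k=0$ and the trajectory is constant from then on. Otherwise, concavity of the fourth root, (5), and (8) give, for large $k$,

$$\rho_k^{1/4}-\rho_{k+1}^{1/4}\ge\frac{\rho_k-\rho_{k+1}}{4\rho_k^{3/4}}\ge\frac{\eta g_k}{8c_0^{3/4}}=\frac{\|z_{k+1}-z_k\|}{8c_0^{3/4}}.$$

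The left side telescopes, so the trajectory has finite length and converges. Its limit is critical because $g_k\to0$. □

### A.4 Saddle Avoidance

*Proof of Proposition 4.* **Step 1: The points trapped near a strict saddle form a null set.** Let $z_*\in\mathcal K$ be a strict saddle and put $J=I-\eta\nabla^2\mathcal R(z_*)$. This symmetric matrix has positive eigenvalues because $\eta L<1$, and at least one exceeds $1$. Let $\Pi$ be the orthogonal projector onto the eigenspaces with eigenvalue above $1$. Write the smallest such eigenvalue as $1+4\kappa$.

Choose an open ball $O$ around $z_*$ on which the Jacobian of $T$ is within $\kappa$ of $J$, and define the Borel set

$$N_O=\{z\in\mathcal K:\ T^kz\in O\text{ for all }k\ge0\}.$$

Suppose that $z,z'\in N_O$ and $z-z'\in\operatorname{range}\Pi$. Put $d_k=T^kz-T^kz'$. The mean value inequality gives $\|d_{k+1}-Jd_k\|\le\kappa\|d_k\|$. If $\|(I-\Pi)d_k\|\le\|\Pi d_k\|$, then $\|d_k\|\le2\|\Pi d_k\|$, and so

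$$\|(I-\Pi)d_{k+1}\|\le(1+2\kappa)\|\Pi d_k\|\le\|\Pi d_{k+1}\|.$$

The condition holds at $k=0$, so induction gives $\|\Pi d_k\|\ge(1+2\kappa)^k\|d_0\|$ for all $k$. Both trajectories stay in the ball $O$, which forces $d_0=0$. Thus $N_O$ meets each translate of $\operatorname{range}\Pi$ in at most one point, and it is null by Fubini's theorem.

**Step 2: Pull back to the initialization.** Countably many of these balls cover the strict saddles in $\mathcal K$, since Euclidean space is second countable. A trajectory converging to a strict saddle eventually stays in one of them. It therefore satisfies $T^jz_0\in N_O$ for one of countably many pairs $(j,O)$.

By Proposition 2, $T$ maps $\mathcal K$ into itself, and $\|Tz-Tz'\|\ge(1-\eta L)\|z-z'\|$ there. Hence $T^j|_{\mathcal K}$ has a Lipschitz inverse on its image. Lipschitz maps between subsets of the same Euclidean space preserve null sets. Each set $\{z_0\in\mathcal K:T^jz_0\in N_O\}$ is therefore null, and so is their countable union. □

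### A.5 Global Optimality

*Proof of Proposition 5.* By (2), a critical point satisfies $A^\top E=0$ and $EB^\top=0$. If $E=0$, there is nothing to prove. Otherwise, let $s=\|E\|$, with unit vectors $u,w$ satisfying $Ew=su$ and $E^\top u=sw$. Then $A^\top u=0$.

**Step 1: Test the Hessian.** For $p,q\in\mathbb R^m$, take $U=up^\top$ and $V=qw^\top X^{-1}$ in (3). The matrices $UB$ and $AVX$ are orthogonal because $A^\top u=0$. Positive semidefiniteness therefore gives

$$\|B^\top p\|^2+\|Aq\|^2\ge2s\,p^\top q.\tag{9}$$

If $Aq=0$, taking $p$ to be a small positive multiple of $q$ forces $q=0$. So the orthogonal projector $P$ onto $\operatorname{range}A$ has rank $m$.

Given $y\in\mathbb R^D$, choose $p=A^\top y$ and $q$ with $Aq=sPy$. Then (9) becomes $\|(AB)^\top y\|^2\ge s^2\|Py\|^2$. Equivalently,

$$N:=(AB)(AB)^\top-s^2P\succeq0.$$

**Step 2: Compare with any other point.** Since $PE=0$, we have $EE^\top\preceq s^2(I-P)$. Since $EB^\top=0$,

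$$YY^\top=(AB)(AB)^\top+EE^\top\preceq N+s^2I.$$

Let $(A',\Theta')$ be arbitrary, and let $Q$ be the orthogonal projector onto $\operatorname{range}A'$. Its rank is at most $m$, so $\operatorname{tr}(QYY^\top)\le\operatorname{tr}N+ms^2=\|AB\|_F^2$. Consequently,

$$\mathcal R(A',\Theta')\ge\|(I-Q)Y\|_F^2\ge\|Y\|_F^2-\|AB\|_F^2=\|E\|_F^2=\mathcal R(A,\Theta).\qquad\square$$

### A.6 Completing the Proof

*Proof of Theorem 1.* By Propositions 2 and 3, every trajectory starting in $\mathcal B$ converges to a critical point. By Proposition 4 and absolute continuity of the initialization, the limit is almost surely not a strict saddle. By Proposition 5, it is then a global minimizer. Continuity of $\mathcal R_\tau$ gives $\mathcal E_\tau^{(k)}\to0$, which proves (i).

Part (ii) is Proposition 1 with $\beta=0$, $1$, and $b_t'$.

For (iii), the limiting clean risk is almost surely zero. Since $X$ is invertible, $A_x^{(\infty)}\Theta_x^{(\infty)}=W$, so the learned predictor equals $x^\star$ at every input. By (1) and $a_t>0$, the image of $x^\star$ is $\mu+\operatorname{range}\Sigma$. This set spans $\mathcal M$ and lies in $\operatorname{range}A_x^{(\infty)}$. □

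## B Proofs of the Corollaries

*Proof of Corollary 1.* Almost surely $\mathcal R_\infty=\mathcal A_\tau$, so $\mathcal E_\tau^{(k)}=\rho_k$. If some $\rho_k$ vanishes, all later ones do. Otherwise, convexity of $\rho\mapsto\rho^{-1/2}$, (5), and (8) give, for large $k$,

$$\rho_{k+1}^{-1/2}-\rho_k^{-1/2}\ge\frac{\rho_k-\rho_{k+1}}{2\rho_k^{3/2}}\ge\frac{\eta}{4c_0^{3/2}}.$$

Summing over $k$ gives $\rho_k=O(k^{-2})$. □

*Proof of Corollary 2.* The function $f^\star(x)-cx$ is the optimal predictor of the target $y-cx_t=(\alpha-ca_t)x_0+(\beta-cb_t)\varepsilon$. Apply Proposition 1 to this target. □
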